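# On Learning to Cooperate with Socially Rational Agents: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has watched the members of a population play together can hope to cooperate with them itself. Loftin, Bandyopadhyay and Çelikok state a regret bound for doing so in a game of $T$ stages, by imitating the population for $\tilde T$ stages and then committing to a fixed strategy. We show that this bound is false in its stated generality, and we give a short, self-contained proof of a corrected bound. Our agent copies actions from matching episodes in its dataset, and then repeats one of its own past actions, chosen at random. Under the original assumptions its average regret has an additional term $\tilde T/T$, which we prove is necessary up to a constant factor. The same argument yields the original bound, with its original constants, when $\tilde T/T$ is small or when the partner has low regret during the commitment phase.

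## 1 Introduction

In this work, we revisit the main theorem of Loftin, Bandyopadhyay and Çelikok [1, Theorem 4.3]. An AI observes $K$ episodes of a repeated game with $N$ actions and private types in $\Theta$, and then plays with a new member of the observed population. Members have low regret over $T$ stages (*consistency*), and cooperate with one another within $\tilde T<T$ stages (*compatibility*). Both properties hold with tolerance $\epsilon$ and failure probability $\delta$. The theorem asserts that some data-dependent strategy has *altruistic regret* satisfying

$$
\frac1T\,\mathrm E[R^{\rm alt}]\;\le\;2\delta+\delta(K)+\Big(2\,\frac{T-\tilde T}{T}+1\Big)\epsilon, \tag{1}
$$

where

$$
\delta(K)=\min\Big\{\tilde T,\ \frac{N^{2(\tilde T+1)}|\Theta|\tilde T^2\log K}{K}\Big\}.
$$

The argument in [1] imports an imitation learning theorem [4] and converts it to a total variation bound [5]. It then builds a mixture of mixed strategies, together with a response function, following [6]. We ask: *how much of this is needed, and what does the approach actually guarantee?*

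None of the three ingredients is needed. Imitation can be done by rejection sampling and analysed with Markov's inequality. For commitment, the AI repeats its action from a random earlier stage, and we compare the partner with its own action from that stage.

We do not prove (1) in the generality claimed, because it is false. A partner can build up negative regret during the imitation phase and then play badly afterwards, while remaining consistent over the whole episode. What holds under the original assumptions is

$$
\frac1T\,\mathrm E[R^{\rm alt}]\;\le\;2\delta+\frac{|\Theta|N^{2\tilde T}}{K+1}+2\epsilon+\frac{\tilde T}{T}.
$$

This gives (1) whenever $T\ge(2+1/\epsilon)\tilde T$, and no learning algorithm can remove the last term.

Section 2 describes the game. Section 3 defines the learning problem and states the lower bound that refutes (1). Section 4 presents the strategy and the upper bound. The complete proof of the upper bound is Appendix B, which does not depend on the lower bound.

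## 2 Preliminaries

**Repeated games with private types.** We use the model of [1]. Two agents with $N\ge2$ actions each move simultaneously for $T$ stages. Agent $i$ has a private type $\theta_i$ in a finite set $\Theta$. It receives $G(a,a';\theta_i)\in[0,1]$ when it plays $a$ and the other agent plays $a'$. We write $\boldsymbol\theta=(\theta_1,\theta_2)$, and $h_t$ for the first $t$ action pairs. A strategy maps an agent's own type and the history to a distribution over actions.

### 2.1 Consistency

The external regret of agent $i$ is

$$
R^{\rm ext}_i=\max_a\sum_{t=1}^T\big[G(a,a^{-i}_t;\theta_i)-G(a^i_t,a^{-i}_t;\theta_i)\big].
$$

**Definition 2.1 (Consistency).** An agent is $(\delta,\epsilon,T)$-*consistent* if $\Pr\{R_i^{\rm ext}\le\epsilon T\}\ge1-\delta$ for every type and against every opposing strategy.

### 2.2 Cooperative compatibility

A Nash equilibrium of the stage game is *Pareto-optimal* (a PONE) if no other Nash equilibrium pays both agents strictly more.

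**Definition 2.2 (Compatibility).** Two agents are $(\delta,\epsilon,H)$-*compatible* if the following holds for every joint type. With probability at least $1-\delta$, there is a PONE that pays each agent at most $\epsilon$ more than that agent's average payoff over the first $H$ stages.

A population is *socially intelligent* if its members are $(\delta,\epsilon,T)$-consistent and pairwise $(\delta,\epsilon,T)$-compatible.

## 3 Learning to Cooperate

Let $\rho$ be a distribution over strategies and $\mu$ a distribution over joint types. In an episode of *self-play*, the joint type $\boldsymbol\theta\sim\mu$ and two strategies from $\rho$ are drawn independently. The dataset $\mathcal D$ lists the types and histories of $K$ independent episodes of self-play.

The AI then plays a new episode as agent 1, with $\boldsymbol\theta\sim\mu$, against a partner drawn from $\rho$. It sees $\mathcal D$ and $\theta_1$, but is not given $\rho$ or $\theta_2$. We write $a_t$ for the AI's actions, $b_t$ for the partner's actions, and $u(a,b)=G(b,a;\theta_2)$ for the partner's payoff.

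### 3.1 Altruistic regret

**Definition 3.1 (Altruistic regret).** Let $\tau=\tau(\boldsymbol\theta)$ be the partner's lowest payoff in a PONE. The altruistic regret is

$$
R^{\rm alt}=T\tau-\sum_{t=1}^Tu(a_t,b_t).
$$

The statement in [1] omits the factor $1/T$ in (1) and calls the AI agent 2. We follow its proof, which divides by $T$ and treats the AI as agent 1. Our counterexample also refutes the unnormalized statement. In comparisons with (1) we take $K\ge2$, so that $\log K>0$.

### 3.2 Lower bound for socially intelligent populations

**Theorem 3.2.** *Let $\tilde T<T$ be a positive multiple of $4$. Let $\delta\in(0,1)$ and $\epsilon\in(0,\frac12]$ satisfy $\epsilon T\ge1+\sqrt{T\ln(2/\delta)}$. There is a game with $N=16$, $|\Theta|=2$ and uniform $\mu$ with the following property. For every $K$ and every data-dependent AI strategy, there is a population consisting of a single strategy such that:*

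1. *it is $(\delta,\epsilon,T)$-consistent;*
2. *it is $(\delta,\epsilon,H)$-compatible with itself for every $\tilde T\le H\le T$;*
3. *the AI's altruistic regret satisfies*

$$
\frac1T\,\mathrm E[R^{\rm alt}]\;\ge\;\frac{\tilde T}{32\,T}\Big(1-K\,2^{\tilde T+1-T}\Big).
$$

**Proof sketch:** The partner reveals its type only after a handshake that leaves it with negative regret. An AI that fails the handshake never learns the type. An AI that completes it later faces a challenge that is unlikely to appear in $\mathcal D$. Wrong answers lower the partner's payoff, and the earlier negative regret keeps the partner consistent (see Appendix A).

For a concrete violation of (1), take

$$
\delta=\epsilon=10^{-4},\qquad \tilde T=10^9,\qquad T=10\,\tilde T,\qquad K=2^{8.5\tilde T}.
$$

The hypotheses of Theorem 3.2 hold, and $\delta(K)\le4352\,\tilde T^3\,2^{-\tilde T/2}<10^{-5}$. The right side of (1) is therefore below $0.0005$, while Theorem 3.2 forces an average regret above $0.003$. Larger constants would not repair (1). With the same expressions for $T$ and $K$, we can let $\tilde T\to\infty$ and $\delta,\epsilon\to0$ slowly, and the lower bound tends to $1/320$.

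The gap in [1] is at the end of its Appendix B.2. There, the partner's payoff over the *last* $T-\tilde T$ stages is bounded using its consistency over *all* $T$ stages. That step does not account for negative regret in the first $\tilde T$ stages.

## 4 Upper bound for socially intelligent populations

We make the same assumption as [1]. The probabilities in it may include the draws from $\rho$.

**Assumption 4.1.** For some $\delta,\epsilon>0$ and $1\le\tilde T<T$, the population $\rho$ is $(\delta,\epsilon,T)$-consistent and $(\delta,\epsilon,\tilde T)$-compatible with itself.

**Imitation learning.** The AI imitates by *replay*, reading $\mathcal D$ once, in order. At stage $t$, it reads new episodes until it finds one in which agent 1 has type $\theta_1$ and the first $t-1$ stages equal the current history. It plays the action that agent 1 took at stage $t$ of that episode. No episode is read twice. If the data run out, the AI plays a fixed default action.

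**Lemma 4.2.** *The distributions of $(\boldsymbol\theta,h_{\tilde T})$ under replay (averaged over $\mathcal D$) and under self-play are at total variation distance at most*

$$
\eta=\min\Big\{1,\ \frac{|\Theta|N^{2\tilde T}}{K+1}\Big\}.
$$

A situation of probability $q$ takes $1/q$ episodes to find on average, so each possible situation costs one episode in expectation (see Appendix B.1). Note that $\eta\le\delta(K)$ for $K\ge2$, since $N^2\log K\ge1$.

**Imitate-then-commit strategy.** The AI proceeds as follows:

1. Use replay for the first $\tilde T$ stages.
2. Draw $s$ uniformly from $\{1,\dots,\tilde T\}$, and play $a_s$ at every remaining stage.

This strategy needs no knowledge of $G$, $\mu$, $\delta$ or $\epsilon$. We denote the partner's regret during the commitment phase by

$$
R^{\rm com}=\max_b\sum_{t>\tilde T}\big[u(a_t,b)-u(a_t,b_t)\big].
$$

**Theorem 4.3.** *Under Assumption 4.1, this strategy satisfies*

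$$
\frac1T\,\mathrm E[R^{\rm alt}]\;\le\;2\delta+\eta+2\epsilon+\frac{\tilde T}{T}. \tag{2}
$$

*It also satisfies (1), with $\eta$ in place of $\delta(K)$, if either of the following holds:*

- *(a) $T\ge(2+1/\epsilon)\,\tilde T$;*
- *(b) $R^{\rm com}\le2\epsilon(T-\tilde T)$ with probability at least $1-\delta$.*

**Proof sketch:** By compatibility and Lemma 4.2, the partner's payoff at the random stage $s$ is nearly $\tau$ or better in expectation. Once the AI repeats $a_s$, the partner could earn that payoff at every stage by repeating $b_s$. It falls short of this by at most $R^{\rm com}$ in total (see Appendix B.2).

Condition (b) holds for any partner that is consistent over the commitment phase itself, which is the property that the argument of [1] implicitly uses. Without (b), a restriction like (a) is unavoidable. In the setting of Theorem 3.2 with $K\le2^{T-\tilde T-2}$, the bound (1) fails as soon as $\tilde T/T>64\,(2\delta+\delta(K)+3\epsilon)$.

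## 5 Related Work

The model, altruistic regret and the imitate-then-commit scheme are due to [1], whose notion of compatibility builds on Powers and Shoham [11]. Our counterexample also borrows two devices from [1]: a handshake backed by multiplicative weights, and an authentication test on histories missing from the data. The bound (1) is restated in [2, Theorem 3.7]. Our statements concern these two arXiv texts, and we have not compared them with the proceedings version [3].

Scanning a log for the next matching record is the replay method of Li et al. [7], introduced for evaluating bandit algorithms. Mandel et al. [8] give related evaluators for reinforcement learning. We apply the idea to imitation, where it replaces the coupling analysis of Rajaraman et al. [4]. Replay is a different imitator from the empirical policy used in [1, 4], which is permitted because the theorem asks only for the existence of a strategy.

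Our commitment step descends from the construction of von Stengel and Zamir [6], as used in [1]. That construction samples a partner action from the empirical joint play and commits to the AI's conditional mixed strategy. Since only the partner's payoff matters here, it suffices to sample a whole action pair.

Commitment against no-regret learners is studied in [12, 13]. The weakness of external regret as a behavioural assumption is known in mechanism design [14, 15], and Zhang, Ma and Mazumdar [16] show that arbitrary no-regret learners with unknown payoffs cannot be steered to the Stackelberg value. Theorem 3.2 gives an obstruction of this kind that persists with compatibility and demonstrations. Condition (b) is a single-interval form of adaptive regret [17].

## 6 Conclusion

The imitate-then-commit guarantee follows from rejection sampling and a comparison with one past action. This argument proves the bound of [1] when the imitation phase is short, or when the partner has low regret after it. Under the original assumptions alone, that bound is false, and an additional term of order $\tilde T/T$ is both sufficient and, in the worst case, necessary.

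## References

[1] R. Loftin, S. Bandyopadhyay and M. M. Çelikok. On the complexity of learning to cooperate with populations of socially rational agents. arXiv:2407.00419, 2024.

[2] M. M. Çelikok, S. Bandyopadhyay and R. Loftin. Social cooperation in conversational AI agents. arXiv:2506.01624, 2025.

[3] R. Loftin, S. Bandyopadhyay and M. M. Çelikok. On the complexity of learning to cooperate in populations of socially rational agents. *AAMAS*, 233–241, 2025.

[4] N. Rajaraman, L. F. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[5] K. Ciosek. Imitation learning by reinforcement learning. *ICLR*, 2022.

[6] B. von Stengel and S. Zamir. Leadership with commitment to mixed strategies. CDAM Research Report, London School of Economics, 2004.

[7] L. Li, W. Chu, J. Langford and X. Wang. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*, 2011.

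[8] T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

[9] H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.

[10] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[11] R. Powers and Y. Shoham. New criteria and a new algorithm for learning in multi-agent systems. *NeurIPS*, 2004.

[12] Y. Deng, J. Schneider and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.

[13] W. Brown, J. Schneider and K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.

[14] M. Camara, J. Hartline and A. Johnsen. Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518, 2020.

[15] N. Collina, A. Roth and H. Shao. Efficient prior-free mechanisms for no-regret agents. arXiv:2311.07754, 2023.

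[16] Y. Zhang, Y.-A. Ma and E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.

[17] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

We use one standard result [10, Theorem 2.2 and Lemma 4.1]. Consider $L$ stages with two actions and payoffs in $[0,1]$, where $L$ is known. Against any adaptive opponent, with probability at least $1-\delta$, the multiplicative weights algorithm (MW) has external regret at most

$$
\sqrt{\tfrac L2\ln2}+\sqrt{\tfrac L2\ln\tfrac1\delta}\;\le\;\sqrt{L\ln(2/\delta)}.
$$

**The game.** Put $n=\tilde T/4$, $d=n/(8T)$, $\lambda=\epsilon/6$ and $\Theta=\{0,1\}$. An action consists of four bits: a coordination bit $z$, a report $r$, a guess $g$ and a gift $y$. An agent of type $\theta$ that plays $(z,r,g,y)$ against $(z',r',g',y')$ receives

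$$
\tfrac12\mathbf 1[z=z']+4d\,\mathbf 1[g'=\theta]+d\,y'+\lambda\big(\mathbf 1[r=\theta]+\mathbf 1[g=r']+\mathbf 1[y=0]\big).
$$

This lies in $[0,1]$, since $5d\le\frac5{32}$ and $3\lambda\le\frac14$.

The payoff is additive in the agent's own four bits. In every Nash equilibrium, both agents therefore report truthfully and give no gift, and hence guess correctly. Both receive $\frac12\Pr\{z=z'\}+4d+3\lambda$. One such equilibrium has $z=z'=0$, so for every joint type, every PONE pays both agents

$$
\tau=\tfrac12+4d+3\lambda.
$$

**The population.** Let $\ell=T-3n-1\ge1$. For each $F:\{0,1\}^\ell\to\{0,1\}^n$ we define a strategy $\pi_F$. It always plays $y=1$, and any bit not specified below is $0$. A *mismatch* is a stage with $z\ne z'$.

1. *Handshake (stages $1$ to $2n$).* Play $z=g=t\bmod2$. If a mismatch occurs, skip the steps below and choose $z$ by MW for the rest of the episode.
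2. *Disclosure (stage $2n+1$).* Play $r=\theta$. At all later stages, set $g$ to the other agent's report from this stage.
3. *Challenge (the next $\ell$ stages).* Choose $r$ by fresh fair coins. Let $w\in\{0,1\}^\ell$ be the sequence of values $r\oplus r'$.
4. *Response (the last $n$ stages).* Play the successive bits of $F(w)$ as $z$.

During steps 2 and 3, play $z=0$ until the first mismatch, and then choose $z$ by MW through stage $T-n$.

**Consistency.** An agent cannot affect its own $d$-terms within a stage, so they contribute no regret. The $\lambda$-terms contribute at most $3\lambda T=\epsilon T/2$. It remains to compare the agent's number of matches with that of a fixed bit $z$.

- A matched stage contributes at most $0$.
- The mismatch that starts MW contributes at most $1$.
- MW is run at most once, and contributes at most $\sqrt{T\ln(2/\delta)}$ with probability at least $1-\delta$.
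- The response phase contributes at most $n$. It occurs only after a completed handshake, which contributes exactly $-n$: the agent matched $2n$ times, whereas either fixed bit would have matched $n$ times.

With probability at least $1-\delta$, the regret is thus at most $\frac12\big(1+\sqrt{T\ln(2/\delta)}\big)+\epsilon T/2\le\epsilon T$.

**Compatibility.** Two copies of $\pi_F$ never mismatch and always exchange gifts. Each guesses wrongly at most $n+1$ times. Over the first $H\ge4n$ stages, each therefore surely receives at least

$$
H\big(\tfrac12+5d\big)-4d(n+1)\;\ge\;H\big(\tau-\tfrac\epsilon2\big)-4d\;\ge\;H(\tau-\epsilon).
$$

The last step uses $\epsilon T\ge1$, which gives $4d=n/(2T)\le\epsilon H/2$.

**The AI's regret.** Fix an AI strategy, draw $F$ uniformly, and let the population be $\{\pi_F\}$. Let $A$ be the event that the AI completes the handshake.

Along a history outside $A$, neither agent's action probabilities depend on $\theta_2$. Since $\theta_2$ is independent of $(\theta_1,F,\mathcal D)$, it remains uniform given such a history. Each of the AI's guesses is then correct with probability $\frac12$, so the partner's expected payoff per stage is at most $\frac12+2d+d+3\lambda=\tau-d$. Hence

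$$
\mathrm E[R^{\rm alt}\mid A^c]\ge dT.
$$

Given $A$, $F$ and $\mathcal D$, the partner's fresh coins make $w$ uniform. With probability at least $1-K2^{-\ell}$, it differs from all $K$ challenges in $\mathcal D$. The dataset and the first $T-n$ stages depend on $F$ only through its values at those $K$ challenges. For a new $w$, the string $F(w)$ is therefore still uniform given these observations, and each response stage is a mismatch with probability $\frac12$.

Every stage pays the partner at most $\tau+d$, and a mismatched stage pays at most $\tau+d-\frac12$. Since $n/4=2dT$,

$$
\mathrm E[R^{\rm alt}\mid A]\;\ge\;-dT+\frac n4\big(1-K2^{-\ell}\big)\;=\;dT\big(1-K2^{1-\ell}\big).
$$

Combining the two cases, $\mathrm E[R^{\rm alt}]\ge dT(1-K2^{1-\ell})$ on average over $F$, and hence for some $F$. Finally, $d=\tilde T/(32T)$ and $1-\ell\le\tilde T+1-T$. $\square$

### A.2 Strategies that know the population

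Letting the AI's strategy depend on $\rho$ does not make (1) follow from Assumption 4.1. Suppose that $T\ge5\tilde T/4$, and replace $F(w)$ by $n$ private fair coins. The consistency proof is unchanged. So is compatibility at horizon $\tilde T$, since $\tilde T\le T-n$. Each response stage is now a mismatch with probability $\frac12$, whatever the AI knows. Against this one population, every AI strategy has average altruistic regret at least $\tilde T/(32T)$, for every $K$.

If one both reveals $\rho$ to the AI and assumes compatibility at horizon $T$, nothing remains to be learned. Playing a strategy drawn from $\rho$ then gives average regret at most $\delta+\epsilon$ without any data.

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

We first recall why a draw from $\rho$ can be treated as a single strategy [9]. Put

$$
p_i(\theta_i,h_t)=\mathrm E_{\pi\sim\rho}\prod_{j\le t}\pi(a^i_j\mid\theta_i,h_{j-1}).
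$$

Agent $i$'s strategy is drawn independently of the types and of its opponent, so it contributes the factor $p_i(\theta_i,h_t)$ to the probability of $h_t$. The strategy $\bar\rho$ that plays $a^i_t$ with probability $p_i(\theta_i,h_t)/p_i(\theta_i,h_{t-1})$ contributes the same factor. We may thus assume that every member of the population plays $\bar\rho$.

Extend $\mathcal D$ to an infinite sequence of independent episodes, and run replay on this sequence. We show by induction that $(\boldsymbol\theta,h_t)$ has exactly its self-play distribution. This is clear for $t=0$.

At stage $t$, let $x=(\theta_1,h_{t-1})$, and let $q(x)$ be its probability in self-play. By induction $x$ has distribution $q$, so $q(x)>0$ almost surely. The unread episodes are independent of everything that has happened so far. The search therefore reads a geometric number of episodes with mean $1/q(x)$, and returns an action with distribution $\bar\rho(\cdot\mid x)$. This completes the induction.

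The expected number of episodes read at stage $t$ is

$$
\sum_{x:\,q(x)>0}q(x)\cdot\frac1{q(x)}\;\le\;|\Theta|N^{2(t-1)}.
$$

Summing over $t\le\tilde T$ gives at most $|\Theta|N^{2\tilde T}$. By Markov's inequality, more than $K$ episodes are read with probability at most $\eta$. Outside this event, the run coincides with replay on $\mathcal D$. $\square$

### B.2 Proof of Theorem 4.3

Let $U=\frac1{\tilde T}\sum_{t\le\tilde T}u(a_t,b_t)$. By compatibility and Lemma 4.2, $\Pr\{\tau-U>\epsilon\}\le\delta+\eta$. Since $\tau-U\le1$,

$$
\mathrm E[\tau-U]\le\epsilon+\delta+\eta .
$$

Taking $b=b_s$ in the definition of $R^{\rm com}$ gives

$$
\sum_{t=1}^Tu(a_t,b_t)\;\ge\;\tilde T\,U+(T-\tilde T)\,u(a_s,b_s)-R^{\rm com}.
$$

Because $s$ is uniform and independent of $(\boldsymbol\theta,h_{\tilde T})$, we have $\mathrm E[u(a_s,b_s)]=\mathrm E[U]$. Therefore

$$
\frac1T\,\mathrm E[R^{\rm alt}]\;\le\;\epsilon+\delta+\eta+\frac1T\,\mathrm E[R^{\rm com}]. \tag{3}
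$$

Each of the first $\tilde T$ stages contributes at least $-1$ to the regret against any fixed action, so $R^{\rm com}\le R^{\rm ext}_2+\tilde T$. Consistency gives $\mathrm E[R^{\rm ext}_2]\le(\epsilon+\delta)T$. Substituting in (3) proves (2).

Condition (a) rearranges to $2\epsilon+\frac{\tilde T}T\le\big(2\frac{T-\tilde T}T+1\big)\epsilon$, so in that case (2) gives (1) with $\eta$ in place of $\delta(K)$. Under condition (b), $\mathrm E[R^{\rm com}]\le2\epsilon(T-\tilde T)+\delta T$, and (3) gives the same conclusion. $\square$
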